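\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Two-query fitting of generalised linear models\\
with large, well-connected crossed factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generalised linear model with crossed factors can have nearly as many
parameters as its table has rows, and the usual argument for polishing a
subsample estimate then breaks down. I show that one sampling query and one
aggregation query can still be enough. Suppose that the $N$ rows involve a fixed
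number of covariates and of factors, with $p$ levels in total; that any two
levels share a bounded number of rows; that the loglikelihood is concave, and is
analytic and non-degenerate at its maximum; and that the factors are well
connected. Then queries returning $p\log^{O(1)}N$ numbers reproduce the maximum
likelihood estimates to a vanishing fraction of a standard error, for each
covariate and in mean square over the levels. The model need not be correct, and
the levels may be very unequal in frequency. When cells are repeated, the
subsample for the covariates grows as the square root of the cell size. Lower
bounds for the two-factor linear model show that the error rates are optimal up
to logarithmic factors, among procedures that use a random subsample and one
further pass and keep much less than one bit per occupied cell. Without the
subsample, one pass needs order $N$ bits of memory once $N/p\gg\log N$.
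\end{abstract}

\section{Introduction}

Many of the largest regression problems involve crossed factors: customers and
products, workers and firms, students and test questions. The standard
algorithms for these models alternate between the factors until convergence
\citep{gaure,stammann,fixest}. When the table is in a database, every iteration
is another scan.

For a fixed number of parameters, \citet{lumley} removed the iteration. He
fitted the model to $N^{1/2+\delta}$ sampled rows, evaluated the score on all
$N$ rows with one query, and showed that a single scoring step is efficient.
\citet{suwang} found the limiting distribution for smaller subsamples. Factors
are a weak point of the method. Lumley's implementation merges any level missed
by the subsample into the reference category, and the theory gives little even
when no level is missed. With $p$ equally common levels and $n$ sampled rows,
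the starting values have errors of order $\sqrt{p/n}$, and the usual bound on
the error after one step is $p/n$. This is below the standard error of a level
when $n\gg\sqrt{Np}$, and below that of a covariate when $n\gg p\sqrt N$. If no
pair of levels occurs twice, $p\sqrt N$ exceeds the size of the table.

I show that for such tables $n$ need exceed $p$ only by logarithmic factors,
provided the likelihood is regular at its maximum and the factors are well
connected. The algorithm is as follows.
\begin{enumerate}
\item With one query, draw subsamples of several sizes, oversampling the rare
levels. Fit the model to each.
\item With one {\tt GROUP BY} query, obtain for every level a polynomial that
describes the full-data loglikelihood as that level's coefficient varies alone.
\item Update each level from its own polynomial, and extrapolate over the
subsample sizes to remove bias. Assemble the polynomials into a profile
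likelihood for the covariates, and take one Newton step.
\end{enumerate}
The usual bound treats the starting error as arbitrary. In fact it is random,
and the update for one level averages it over all the levels with which that
level is crossed. Only the bias survives the averaging, and the bias can be
removed without returning to the database.

Earlier work on reducing the number of scans covers different ground.
\citet{lal} fit linear two-way models in SQL by using the special structure of
balanced panels. For linear models with crossed random effects, \citet{gaoowen}
use a few passes at some cost in efficiency, and \citet{ghosh} show that
backfitting converges geometrically under a random pattern of observation.
\citet{huggins} replace the loglikelihood by a polynomial in all the parameters.
For crossed factors this needs a sum for every occupied cell. In the two-factor
linear model the information matrix is essentially a graph Laplacian, and
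\citet{js} sketch quadratic forms in its inverse to relative error $\epsilon$ in
space about $p/\epsilon$. At the accuracy $\epsilon=N^{-1/2}$ needed here, that
is $p\sqrt N$ again.

Section~\ref{theory} defines the estimator and explains the results.
Section~\ref{implementation} describes the queries, Section~\ref{examples} works
through two examples, and Section~\ref{discussion} covers limitations. Formal
statements and proofs are in the Appendix.

\section{Theory and methods}
\label{theory}

The table has $N$ rows, $K\ge2$ factors with $p$ observed levels in total, and
$r\ge0$ covariates. Write $j\in i$ when row $i$ has level $j$. The loglikelihood
is
\[
\sum_{i=1}^N\ell_i(\eta_i),\qquad
\eta_i=x_i^T\beta+z_i^T\theta,\qquad x_i^T\beta=\sum_{j\in i}\beta_j ,
\]
where the response is absorbed into $\ell_i$. Let $d_j$ be the number of rows
with level $j$, and put $\bar d=N/p$. For identifiability, $\beta$ is restricted
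to the space $\mathcal C$ on which $\sum_jd_j\beta_j=0$ within every factor but
the first. The target is the maximiser $(\beta^*,\theta^*)$. The table is fixed
throughout, so all probabilities refer to the sampling query and no model is
assumed to be true.

Let $A_{jl}$ count the rows in the \emph{cell} with the two levels $j\neq l$,
and set $A_{jj}=0$. The difficulty of the problem is measured by an average cell
size,
\[
\rho=\frac1p\sum_{j,l}\frac{A_{jl}^2}{d_j}\ \le\ (K-1)\max_{j,l}A_{jl}.
\]
The estimator has a tuning parameter $k$, roughly the number of rows per level
in one subsample. Under the regularity conditions of the Appendix, and for $k$
above a power of $\log N$, Theorem~\ref{upper} gives
\begin{equation}\label{rates}
\sqrt N\,|\hat\theta-\theta^*|\lesssim\frac{\sqrt\rho}{k},\qquad
\frac1p\sum_jd_j(\hat\beta_j-\beta_j^*)^2\lesssim\frac{\rho}{k}
\end{equation}
with probability tending to one. Here $\lesssim$ hides powers of $\log N$, and I
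have taken the constants in the conditions to be at most powers of $\log N$.
Both errors are on the scale of standard errors. So about $p\sqrt\rho$ sampled
rows suffice for the covariates, and $p\rho$ for the levels. For fixed $p$ we
have $\rho\asymp N$, and the first rule becomes Lumley's $\sqrt N$. The quantity
under the square root is thus the size of a cell, rather than the size of the
table.

Theorem~\ref{lower} shows that, on balanced two-factor tables, both bounds in
(\ref{rates}) are sharp up to logarithmic factors. It covers every procedure
that follows a random subsample by one pass through the table, as long as the
subsample and the memory together are well below one bit per occupied cell.

The estimator has three ingredients. The first is the sampling scheme. Put
$M=\lceil20\log N\rceil$ and $\underline d_i=\min(\bar d,\min_{j\in i}d_j)$. Let
$o_i=\underline d_i/k$ if $\underline d_i>k$, and $o_i=0$ otherwise. A
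\emph{replicate} consists of $M$ independent subsamples. Subsample $a$ includes
each row independently, row $i$ with probability
\[
\frac1{1+a^2o_i},\qquad a=1,\dots,M,
\]
and is fitted by maximum likelihood with inverse-probability weights. Every row
of a level with $d_j\le k$ is included. The moments of the weights are
polynomials in $a^2$, and $a=0$ would be the whole table. The weights for
extrapolating to $a=0$ are
$c_a=2(-1)^{a+1}\binom{2M}{M-a}/\binom{2M}{M}$. They satisfy
\begin{equation}\label{weights}
|c_a|\le2,\qquad\sum_{a=1}^Mc_a=1,\qquad
\sum_{a=1}^Mc_aa^{2s}=0\quad(1\le s<M),
\end{equation}
because a difference of order $2M$ annihilates polynomials of lower degree. This
is Richardson extrapolation, used as in the generalised jackknife
\citep{schucany,dhaene} and in SIMEX \citep{simex}. I draw $2M+1$ independent
replicates, numbered $0,\dots,2M$. The whole model is fitted to the subsamples
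of replicate 0, and the fits are combined with the weights $c_a$. This gives
starting values $(\beta^0,\theta^0)$ and linear predictors $\eta_i^0$.

The second ingredient is one parallel sweep of backfitting. Fix $\theta$ and
treat $z_i^T\theta$ as an offset. Define $J_j(\beta)=\beta_j+t$, where $t$ is
the root of smallest modulus of
\begin{equation}\label{sweep}
\sum_{s=0}^M\frac{t^s}{s!}\sum_{i\ni j}\ell_i^{(s+1)}(x_i^T\beta+z_i^T\theta).
\end{equation}
If $\beta^{b,a}$ is the fit to subsample $a$ of replicate $b\ge1$ at this
$\theta$, put
\[
\tilde\beta^b=\sum_ac_a\beta^{b,a},\qquad
\hat\beta^b=\sum_ac_aJ(\beta^{b,a}).
\]
The estimate $\hat\beta$ is $\hat\beta^1$, computed at $\theta=\theta^0$.

The third ingredient is an estimate of the profile loglikelihood of $\theta$,
which is needed to within $o(\sqrt N)$. For a polynomial $P$ of degree at most
$M$, let $P[u_1,\dots,u_M]$ be the result of replacing each power $u^s$ by the
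average of the products of $s$ of the arguments, taken without repetition. This
is the only symmetric function that is affine in each argument and equals $P$ on
the diagonal, so it does not depend on the point about which $P$ is expanded.
With independent arguments of common mean $u$, it is the classical unbiased
estimator of $P(u)$ \citep{halmos}. Let $P_i$ be the Taylor polynomial of degree
$M$ for $\ell_i$ at $\eta_i^0$, let
$\tilde\eta_i^b=x_i^T\tilde\beta^b+z_i^T\theta$, and define
\begin{align}
g_j(t)&=\sum_{i\ni j}P_i\bigl[\tilde\eta_i^1-\tilde\beta_j^1+t,\dots,
\tilde\eta_i^M-\tilde\beta_j^M+t\bigr],\notag\\
\hat\ell(\theta)&=\sum_jg_j\bigl[\hat\beta_j^{M+1},\dots,\hat\beta_j^{2M}\bigr]
-(K-1)\sum_iP_i\bigl[\tilde\eta_i^1,\dots,\tilde\eta_i^M\bigr].\label{profile}
\end{align}
Formula (\ref{profile}) adds up the effects of polishing each factor separately,
as in an anchored analysis of variance \citep{rabitz}. Its value is that the
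coefficients of $g_j$ can be requested before any polished estimate is known.

Finally, let $u$ be a coordinate vector in $\mathbb R^r$ or a sum of two
different ones, and let $\phi(t)=\hat\ell(\theta^0+tu)$. For a small step
$\tau$, estimate the first and second derivatives in direction $u$ by
\begin{equation}\label{differences}
\sum_ac_a\frac{\phi(a\tau)-\phi(-a\tau)}{2a\tau},\qquad
\sum_ac_a\frac{\phi(a\tau)-2\phi(0)+\phi(-a\tau)}{a^2\tau^2}.
\end{equation}
The coordinate directions give a profile score $\hat U$, and the second
derivatives give a profile information matrix $\hat I$. The estimate is
$\hat\theta=\theta^0+\hat I^{-1}\hat U$.

\section{Implementation}
\label{implementation}

The sampling probabilities depend only on the level counts, which SQL provides
through window functions. One subsample has expected size at most
$k\sum_i1/\underline d_i\le2kp$, so the query returns $O(kp\log^2N)$ rows on
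average. Given $N$ and $p$, the sample can be drawn in one pass. The
probabilities computed from running counts only decrease, so a row can be
discarded as soon as its random numbers exceed them.

All the subsample fits are made before the second query. They are sent to the
database as one lookup table per factor. The query joins these to the data,
groups by each factor in turn, and returns the coefficients of (\ref{sweep}),
the coefficients of $g_j$ in powers of $t-\beta_j^0$, and the last sum in
(\ref{profile}). There are $O(M)$ values of $\theta$, so it returns
$O(p\log^4N)$ sums, and the work per row is polynomial in $\log N$. Without
covariates, one replicate and $O(p\log^2N)$ sums are enough. The query never
groups by a pair of factors and does not depend on the order of the rows.

The constants $\ell_i(\eta_i^0)$ can be dropped, and rounding each summand to a
multiple of $N^{-20}$ adds errors of the size already neglected in the proofs.
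So $O(\log^2N)$ bits per sum suffice.

\section{Examples}
\label{examples}

These examples are illustrative calculations. I have not implemented the
estimator, and report no timings.

\subsection{Why does one sweep suffice?}

Take a Poisson model on a complete $q\times q$ table with all fitted means equal
to one, so that a level has standard error about $q^{-1/2}$. Idealise the
starting errors $\xi_l$ as independent $N(0,1/k)$ variables. After an exact
sweep, the error in level $j$ is
\[
-\log\Bigl(\frac1q\sum_le^{\xi_l}\Bigr),
\]
with the sum over the other factor. Its standard deviation is about
$(kq)^{-1/2}$, which is negligible as soon as $k\to\infty$. Its mean is about
$-1/(2k)$, which is negligible only when $k\gg\sqrt q$. Extrapolation removes
the mean.

It matters that the equation for level $j$ is solved accurately. A single Newton
step would leave the error $\xi_j+e^{-\xi_j}-1\approx\xi_j^2/2$ even if every
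other level were known, and nothing averages that error. This is why
(\ref{sweep}) has $M+1$ terms.

\subsection{Customers and products}

Suppose that $q$ customers rate $q$ products, with at most one rating for each
pair and $N=q^{3/2}$ ratings in all. Then $\rho=1$, however uneven the activity
of the customers and the popularity of the products. Suppose the largest
canonical correlation between the two factors is bounded away from one. Fit a
logistic model with bounded covariates that are not nearly collinear with the
factors or with each other, and suppose its fitted probabilities are bounded
away from zero and one.

The usual one-step bound asks for more than $N^{5/6}$ rows for the levels, and
gives nothing for the covariates. By Theorem~\ref{upper} and
Proposition~\ref{connected}, two queries returning $N^{2/3}\log^{O(1)}N$ numbers
suffice for both. In the corresponding linear model, Theorem~\ref{lower} shows
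that a single pass without the sampling query would need order $N$ bits.

\section{Discussion}
\label{discussion}

The estimator reproduces maximum likelihood, including its faults. When the
first bound in (\ref{rates}) tends to zero, $\hat\theta$ is efficient if
$\theta^*$ is, and it shares any incidental-parameter bias that $\theta^*$ has.
Levels with infinite estimates, such as a customer whose binary responses are
all zero, are excluded by the assumptions.

The theorem counts queries and data transfer up to powers of $\log N$. The powers
that come out of the proof are large, and the stated values of $M$, $k$ and
$\tau$ are not recommendations. In practice one would start with two or three
subsample sizes; for $M=2$ the weights are $4/3$ and $-1/3$.

The main structural assumption is that the factors are well connected. For two
factors a spectral gap is enough. For three or more, my sufficient condition
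asks for small canonical correlations, and I do not know whether a gap alone
would do. Designs made of nearly separate communities are not covered. The
guarantee for the levels is in mean square. It also holds for any given level
whose cells are small and whose partners are not, in harmonic mean, much rarer
than average. \citet{jochmans} found that a spectral gap and a similar harmonic
mean govern the statistical accuracy of the linear two-way model.

\appendix

\section{Theorems and proofs}

The numbers $K$ and $r$ are fixed and $N$ is sufficiently large. The positive
constants $C$ and $c$ depend only on $K$ and $r$, and may change from line to
line. For a vector, $|\cdot|$ is the Euclidean norm. For matrices, $|\cdot|$ and
$\le$ are entrywise, and $\preceq$ is the positive semidefinite order. Let $X$
and $Z$ have rows $x_i^T$ and $z_i^T$, and let $D=\diag(d_j)$. Assume the
following for a known $L\ge\log N$.

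\begin{itemize}
\item[(A1)] Each $\ell_i$ is concave, and there is a finite maximiser
$(\beta^*,\theta^*)$, with linear predictors $\eta_i^*$. Each $\ell_i$ extends
analytically to the complex disc of radius $1/L$ about $\eta_i^*$, where
$|\ell_i'|\le L$. The working weights $w_i=-\ell_i''(\eta_i^*)$ lie in
$[1/L,L]$.
\item[(A2)] With $W=\diag(w_i)$, the matrix $H=X^TWX$ is positive definite on
$\mathcal C$. Its inverse there, $V=O(O^THO)^{-1}O^T$ for any basis matrix $O$
of $\mathcal C$, satisfies $\sum_l|V_{jl}|d_l\le L$ for every $j$.
\item[(A3)] The covariates are at most $L$ in absolute value, and the profile
information $I=Z^TWZ-Z^TWXVX^TWZ$ satisfies $I\succeq(N/L)\Id$.
\end{itemize}
For linear, logistic and Poisson regression, (A1) holds with $L$ a power of
$\log N$ if the fitted linear predictors are bounded and the responses are at
most a power of $\log N$ in size. Condition (A2) is what I mean by well
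connected.

\begin{theorem}\label{upper}
There are constants $C_0$ and $C$ with the following property. Suppose
(A1)--(A3) hold, $L^{C_0}\le k\le N$, and $\tau=L^{-12}$. The estimator of
Section~\ref{theory} uses one sampling query of expected size $O(kp\log^2N)$ and
one aggregation query returning $O(p\log^4N)$ sums. With probability at least
$1-1/L$ it is well defined and satisfies
\[
\sqrt N\,|\hat\theta-\theta^*|\le\frac{L^C\sqrt\rho}{k},\qquad
\frac1p\sum_jd_j(\hat\beta_j-\beta_j^*)^2\le\frac{L^C\rho}{k},\qquad
\frac{\|\hat I-I\|}{N}\le\frac{L^C}{\sqrt k}.
\]
For each level $j$, with probability at least $1-1/L$,
\[
d_j(\hat\beta_j-\beta_j^*)^2\le\frac{L^C\rho_j}{k},\qquad\text{where }
\rho_j=\frac{\bar d}{d_j}\sum_l\frac{A_{jl}^2}{d_l}.
\]
\end{theorem}

Let $\sigma$ be the largest correlation, over the rows of the table, between a
function of one factor and a function of another.

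\begin{proposition}\label{connected}
Suppose $1/L\le w_i\le L$, and either (a) $K=2$ and $\sigma\le1-1/L$, or (b)
$\sigma\le N^{-\epsilon}$ for a fixed $\epsilon>0$. Then (A2) holds with $L^C$
in place of $L$. In case (b), $C$ also depends on $\epsilon$.
\end{proposition}

For the lower bound, a \emph{$(k,\mathcal B)$-procedure} first samples the rows
independently with a common probability at most $k/\bar d$. It then reads the
table once, in stored order, with $\mathcal B$ bits of memory and free access to
the sample and to random numbers. Its computation is unrestricted. Any
aggregation query whose running totals fit in $\mathcal B$ bits is such a pass.

\begin{theorem}\label{lower}
There are absolute constants $c$ and $C$ with the following property. Let $q$,
$s$, $m$ be positive integers with $q$ even and $C\log q\le s\le q/2$. Put
$p=2q$ and $N=4qsm$. Consider linear models with two factors of $q$ levels each,
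in which every level has $4sm$ rows, every occupied cell has between $m$ and
$4m$ rows, and (A1)--(A3) hold with $L=\log^3N$. Suppose that $k\ge\log^2N$ and
\[
\mathcal B+kp\log N\le cN/m .
\]
For every $(k,\mathcal B)$-procedure there is such a table with no covariates on
which
\[
\Pr\Bigl\{\frac1p\sum_jd_j(\hat\beta_j-\beta_j^*)^2\ge\frac{c\rho}{k}\Bigr\}
\ge\frac13,
\]
and such a table with one covariate on which
$\Pr\{\sqrt N|\hat\theta-\theta^*|\ge c\sqrt\rho/k\}\ge1/3$. For procedures that
take no sample, the same statements hold with $k=1$.
\end{theorem}

On these tables all the $o_i$ are equal. The estimator of Theorem~\ref{upper} is
therefore one of the procedures covered, with $k$ increased by a power of
$\log N$.

The proof of Theorem~\ref{upper} has four parts. The first bounds the bias and
covariance of a subsample fit in terms of a matrix $\Sigma$. The second bounds
$\Sigma$, and is where $\rho$ enters. The third treats the sweep and the
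loglikelihood at a fixed $\theta$, and the fourth adds the covariates. Constants
and powers of $M$ are absorbed into $L^C$. The constant $C_0$ is chosen last, so
that every quantity of the form $L^Ck^{-1/2}$ is small. Note that
$e^{-M}\le N^{-20}$.

\subsection{The fit to one subsample}

This part is needed both for the factor design and for the design with the
covariates attached, so I state it for a general $X$ satisfying (A1) and (A2),
with $\mathcal C$ a complement of $\ker X$. Assume $|X|\le\bar X$, where
$\bar X$ is a zero--one matrix with a fixed number of ones per row, which I
still call $K$. Its column sums are the $d_j$, and $j\in i$ means
$\bar X_{ij}=1$. A covariate is given a column of ones. In both cases
\begin{equation}\label{odds}
o_i\le\min(\bar d,d_j)/k\quad\text{whenever }j\in i.
\end{equation}
The matrix $\Gamma=VH$ is the projection onto $\mathcal C$ along $\ker X$, so
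$HVX^T=X^T$. Define the nonnegative matrices
\begin{gather*}
T=|V|D,\qquad S=D^{-1}\bar X^T\bar X,\qquad Q=\sum_{s\ge0}L^{-4s}(TS)^sT,\\
\Sigma=QD^{-1}\bar X^T\diag(o_i)\bar XD^{-1}Q^T .
\end{gather*}
The row sums of $T$ and $S$ are at most $L$ and $K$, so the series converges.
For a power series $f(\xi)$, let $\|f\|_\delta$ be the sum of the absolute
values of its terms at $\xi=(\delta,\dots,\delta)$. This norm is
submultiplicative.

\begin{lemma}\label{pilot}
Sample the rows independently with probabilities $1/(1+ho_i)$, where
$1\le h\le M^2$. There is a $\delta=L^Ck^{-1/2}$, and for each real power series
$f$ with $\|f\|_\delta\le1$ a function $f^\circ$ of the subsample, such that the
following hold.
\begin{itemize}
\item[(a)] With probability at least $1-N^{-2}$, the weighted loglikelihood has
a unique maximiser $\beta^*+\xi$ in $\mathcal C$, with
$\|\xi\|_\infty\le\delta$, and $|f(\xi)-f^\circ|\le N^{-15}$ for all such $f$.
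\item[(b)] $\E f^\circ$ is a polynomial in $h$ of degree less than $M$, with
constant term $f(0)$.
\item[(c)] $|\Cov(f^\circ,g^\circ)|\le
L^C\sum_{j,l}\|\partial_jf\|_\delta\,\Sigma_{jl}\,\|\partial_lg\|_\delta$.
\end{itemize}
\end{lemma}

\paragraph{Proof:} Let $1+\varepsilon_i$ be the weight of row $i$, so that
$\varepsilon_i$ is $ho_i$ if the row is sampled and $-1$ otherwise. Then
\[
\E\varepsilon_i^s=\frac{(ho_i)^s+(-1)^sho_i}{1+ho_i}.
\]
For $s\ge1$ this is a polynomial in $h$ of degree less than $s$ with no constant
term, and for $s=1$ it is zero. Since $ho_i$ is zero or at least one, we also
have $|\varepsilon_i|\le ho_i$, and $\E|\varepsilon_i|^s\le(ho_i)^{s-1}$ for
$s\ge2$.

\emph{Expansion.} Put $B=VX^T$, $\Pi=XB$, and
$R_i(u)=\ell_i'(\eta_i^*+u)-\ell_i'(\eta_i^*)+w_iu$. The full-data score
vanishes at $\beta^*$, so the weighted score equation for $\xi\in\mathcal C$ is
equivalent to
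\begin{equation}\label{fixed}
\xi_j=\sum_iB_{ji}\bigl\{\varepsilon_i\,\ell_i'(\eta_i^*+x_i^T\xi)
+R_i(x_i^T\xi)\bigr\}.
\end{equation}
Repeated substitution gives a formal solution $\sum_{m\ge1}\xi_{[m]}$, with
$\xi_{[m]}$ homogeneous of degree $m$ in $\varepsilon$. Substitute it in $f$,
and let $f^\circ$ be the sum of the terms of degree at most $M$. Part (b)
follows from independence and the form of the moments.

The coordinate $\xi_{[m],j}$ is a sum over labelled ordered trees. A tree has a
\emph{source}, labelled $j$, with one child. Every other node is labelled by a
row. Such a node is either \emph{marked}, with any number of children, or
unmarked, with at least two. There are $m$ marked nodes, and hence fewer than
$m$ unmarked ones. A node with label $i$ and $s$ children contributes the
coefficient $\ell_i^{(s+1)}(\eta_i^*)/s!$, and also $\varepsilon_i$ if it is
marked. By Cauchy's estimate the coefficient is at most $L^{s+1}$ in absolute
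value. An arc into a node labelled $i$ has weight $B_{ji}$ if it comes from the
source, and $\Pi_{i'i}$ if it comes from a node labelled $i'$. By (A2) and
(\ref{odds}), for any label at the tail of an arc,
\begin{equation}\label{arcs}
\sum_i|\text{weight into }i|\le KL,\qquad
ho_i\,|\text{weight into }i|\le KLM^2/k .
\end{equation}

\emph{Moments.} A product of coordinates of the $\xi_{[m]}$, of total degree
$n\le2M^2$, is a sum over forests with $n$ marked nodes. Partition the marked
nodes into classes according to equality of labels, and merge each class into
one vertex. Call the resulting directed graph a diagram. There are at most
$(Cn)^n\le L^{Cn}$ diagrams, and in each the product of the coefficients is at
most $L^{4n}$ in absolute value.

A diagram with a class of size one has expectation zero. Otherwise, a class of
size $s$ with label $i$ contributes at most $(ho_i)^{s-1}$ to the absolute
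expectation, and it has $s$ incoming arcs. Every vertex can be reached from a
source. We can therefore choose one incoming arc at each vertex other than the
sources, so that the chosen arcs form a forest growing from the sources. Pair
each unchosen arc with one factor $ho_i$ at its head. By (\ref{arcs}) each pair
is at most $L^C/k$, and there are at least $n/2$ pairs. Now drop the requirement
that different classes have different labels, and sum over the labels, leaves
first. Each sum gives at most $KL$. The expectation of the product is therefore
at most $(L^Ck^{-1/2})^n$ in absolute value.

Apply this to $\xi_{[m],j}^{2M}$ and use Markov's inequality. If the exponent in
$\delta$ is large enough, then with probability at least $1-N^{-3}$,
\begin{equation}\label{terms}
\|\xi_{[m]}\|_\infty\le(\delta/10)^m\qquad(1\le m\le M).
\end{equation}

\emph{Covariances.} Consider the covariance of two such products, of degrees
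$m,m'\le M$, and put $n=m+m'$. A diagram contributes only if it has no class of
size one and some class meets both forests. Let $Y$ and $Y'$ be the two
monomials in $\varepsilon$. Their absolute values are increasing functions of
the independent variables $|\varepsilon_i|$, so
$|\Cov(Y,Y')|\le2\E|YY'|$, and the same bound per class applies.

Some vertex can be reached both from a source of the first forest and from a
source of the second. Choose two such directed paths with a common end and the
least total length. They are simple, and they meet only at the end, which must
be a class. Choose all their arcs, and extend the choice to the remaining
vertices as before. The end vertex has two chosen arcs, so one of its factors
$ho_i$ is left unpaired, and there are at least $n/2-1$ pairs. Sum over the
labels off the paths, leaves first, and then over those on the paths. If the
paths start at sources $j$ and $l$, the last sum is
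\[
h\sum_i(|B||\Pi|^s)_{ji}\,o_i\,(|B||\Pi|^t)_{li}
\]
for some $s+t\le2n$. Since
$|B||\Pi|^s\le(TS)^sTD^{-1}\bar X^T\le L^{4s}QD^{-1}\bar X^T$, this is at most
$hL^{8n}\Sigma_{jl}$.

Now take monomials $\prod_{j\in\alpha}\xi_j$ and $\prod_{l\in\alpha'}\xi_l$,
where $\alpha$ and $\alpha'$ are lists of indices. Their parts of degrees $m$
and $m'$ in $\varepsilon$ again involve at most $L^{Cn}$ diagrams. After
increasing the exponent in $\delta$ if necessary, the covariance of these parts
is at most
\[
L^C\delta^{m+m'-2}\sum_{j\in\alpha}\sum_{l\in\alpha'}\Sigma_{jl}
\]
in absolute value. The parts vanish unless $m$ and $m'$ are at least the lengths
of $\alpha$ and $\alpha'$. Summing over $m$ and $m'$, and then over the
monomials of $f$ and $g$, gives (c).

\emph{The true maximiser.} I use the matrix Bernstein inequality \citep{tropp}.
If independent centred symmetric matrices of order $n$ have norm at most
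$\kappa$, and the sum of their expected squares has norm at most $\kappa$, then
their sum has norm above $1/2$ with probability at most $2ne^{-c/\kappa}$. By
(\ref{arcs}), this applies to $\varepsilon_iw_iV^{1/2}x_ix_i^TV^{1/2}$ with
$\kappa=\max_iho_iw_i\Pi_{ii}\le L^C/k$. So with probability at least
$1-N^{-3}$,
\[
\sum_i(1+\varepsilon_i)w_ix_ix_i^T\succeq H/2\quad\text{on }\mathcal C .
\]
Assume this and (\ref{terms}). By (A2), $H\succeq\Id/L$ on $\mathcal C$. For
$\|\xi\|_\infty\le\delta$ we have $-\ell_i''(\eta_i^*+x_i^T\xi)\ge w_i/2$. On
that set the weighted loglikelihood is thus strongly concave, with modulus
$1/(4L)$.

Put $\xi(t)=\sum_{m\le M}t^m\xi_{[m]}$. For complex $|t|\le e$ we have
$\|\xi(t)\|_\infty\le\delta/2$. The score at $\beta^*+\xi(t)$, with weights
$1+t\varepsilon_i$, is analytic on this disc and has norm at most $N^3$. By
(\ref{fixed}) it vanishes to order $M+1$ at $t=0$. By the Schwarz lemma, its
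norm at $t=1$ is at most $N^3e^{-M}$. Hence there is a strict local maximiser
within $N^{-16}$ of $\beta^*+\xi(1)$, and by concavity it is the unique global
one.

Finally, $f(\xi(t))$ is bounded by one on the disc, and $f^\circ$ is the value
at $t=1$ of its Taylor polynomial of degree $M$. So
$|f(\xi(1))-f^\circ|\le e^{-M}$. On $\|\xi\|_\infty\le0.6\,\delta$, the function
$f$ is Lipschitz with constant $2/\delta\le2\sqrt N$. This proves (a). \qed

\subsection{The size of the covariance}

For the factor design, put $G=D^{-1}A$, so that $S=\Id+G$, and put
$\Sigma'=G\Sigma G^T$. Let $E$ be the matrix with $E_{jl}=d_l/N$. The projection
$\Gamma$ subtracts the weighted mean from each factor after the first and adds
it to the first, so $|\Gamma|\le\Id+E$. Write $H=D_w+A_w$, where $D_w$ is the
diagonal part. Then $D/L\le D_w\le LD$ and $0\le A_w\le LA$. Since
$\sum_lA_{jl}\ge d_j$ and $\sum_ld_l=KN$, the Cauchy--Schwarz inequality gives
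\begin{equation}\label{rho}
\bar d\le\rho p,\qquad d_j\le K\rho_jp .
\end{equation}

\begin{lemma}\label{sigma}
The entries of $\Sigma$ are at most $L^C/k$, and
$\Sigma\preceq L^C(\bar d/k)D^{-1}$. For the factor design the same two bounds
hold for $\Sigma'$, and
\[
d_j\Sigma'_{jj}\le L^C\rho_j/k,\qquad\tr(D\Sigma')\le L^C\rho p/k .
\]
\end{lemma}

\paragraph{Proof:} Put $v_j=\min(1,\bar d/d_j)$. By Cauchy--Schwarz and
(\ref{odds}), we have
$\bar X^T\diag(o_i)\bar X\preceq(K/k)\diag(d_j^2v_j)$. Hence
\begin{equation}\label{sigmaq}
\Sigma\preceq(K/k)\,Q\diag(v_j)Q^T .
\end{equation}
Write $\|u\|_D^2=\sum_jd_ju_j^2$, and use $\|\cdot\|_D$ for the operator norm as
well. If $Y\ge0$ and $DY$ is symmetric, then $\|Y\|_D$ is at most the largest
row sum of $Y$. This applies to $T$, $S$ and $G$. So the row sums and operator
norms of $Q$ and $GQ$ are at most $L^C$.

Using $v_j\le1$ in (\ref{sigmaq}) bounds the diagonal entries of $\Sigma$ and
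$\Sigma'$, and hence all their entries. Using $v_j\le\bar d/d_j$ gives the
semidefinite bounds. Applying the one for $\Sigma$ to row $j$ of $G$ gives the
bound on $\Sigma'_{jj}$.

For the trace, define $\nu(Y)^2=\sum_{j,l}d_jY_{jl}^2v_l/(\rho p)$. This norm is
increasing on nonnegative matrices, and $\nu(YY')\le\|Y\|_D\,\nu(Y')$. The
definition of $\rho$ gives $\nu(G)\le1$, and (\ref{rho}) gives $\nu(E)\le K$.
From $VD_w=\Gamma-VA_w$ we obtain
\[
T\le L(\Id+E)+L^2TG .
\]
For $Y\ge0$ it follows that
\[
\nu(YT)\le L\nu(Y)+(KL+L^3)\|Y\|_D,\qquad\nu(YS)\le\nu(Y)+\|Y\|_D .
\]
Thus $\nu(Y)+\|Y\|_D$ grows by a factor of at most $2L^3$ when $Y$ is multiplied
on the right by $T$, and at most $K+1$ when it is multiplied by $S$. Start from
$Y=G$ and sum the series for $Q$, using $2(K+1)L^3\le L^4/2$. This gives
$\nu(GQ)\le L^C$. By (\ref{sigmaq}),
$\tr(D\Sigma')\le(K/k)\rho p\,\nu(GQ)^2$. \qed

\subsection{The sweep and the loglikelihood}

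\begin{lemma}\label{polish}
Suppose there are no covariates, any offset being absorbed into $\ell_i$, and
that (A1) and (A2) hold. Let the $\eta_i^0$ be fixed numbers with
$|\eta_i^0-\eta_i^*|\le1/(16L)$. Each of the following holds with probability at
least $1-L^{-3}$:
\begin{gather*}
\sum_jd_j(\hat\beta_j^1-\beta_j^*)^2\le\frac{L^C\rho p}{k},\qquad
d_j(\hat\beta_j^1-\beta_j^*)^2\le\frac{L^C\rho_j}{k}\ \text{ for a given }j,\\
\Bigl|\hat\ell-\sum_i\ell_i(\eta_i^*)\Bigr|\le\frac{L^C\sqrt{\rho N}}{k}.
\end{gather*}
\end{lemma}

\paragraph{Proof:} Fix $j$, and for $i\ni j$ put
$u_i=\sum_{l\in i,\,l\ne j}\xi_l$. An exact sweep from $\beta^*+\xi$ would leave
the error $f_j(\xi)$ that solves $\sum_{i\ni j}\ell_i'(\eta_i^*+f_j+u_i)=0$.
Equivalently,
\[
f_j=\frac{\sum_{i\ni j}\{-w_iu_i+R_i(f_j+u_i)\}}{\sum_{i\ni j}w_i}.
\]
We have $\|u_i\|_\delta\le K\delta$. On series of norm at most $3K\delta$, the
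map $R_i$ is Lipschitz with constant $L^C\delta$, and $R_i(0)=0$. So the right
side is a contraction on the series with norm at most $2K\delta$ and no constant
term, and this defines $f_j$. Each series $\ell_i''(\eta_i^*+f_j+u_i)$ is within
$w_i/2$ of the constant $-w_i$ in norm. Differentiating the equation gives
$\partial_jf_j=0$ and, for $l\neq j$,
\[
\partial_lf_j=-\frac{\sum_{i\ni j,l}\ell_i''(\eta_i^*+f_j+u_i)}
{\sum_{i\ni j}\ell_i''(\eta_i^*+f_j+u_i)},\qquad\text{so}\qquad
\|\partial_lf_j\|_\delta\le3L^2G_{jl}.
\]

Suppose $\|\xi\|_\infty\le\delta$. On the complex disc $|t|\le L^{-5}$, the
polynomial (\ref{sweep}) and its derivative are within $d_jL^Ce^{-M}$ of the
untruncated series and its derivative. The derivative of the polynomial
therefore has real part at most $-d_j/(2L)$. So the polynomial has just one root
in the disc, that root is real, and
$|J_j(\beta^*+\xi)-\beta_j^*-f_j(\xi)|\le N^{-15}$.

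Apply Lemma~\ref{pilot} with $h=a^2$ to the coordinate functions and to the
$f_j$, and combine over $a$ using (\ref{weights}). For each replicate $b$ this
gives random vectors $\xi^b$ and $\zeta^b$, independent between replicates, with
mean zero and
\begin{equation}\label{cov}
|\Cov(\xi^b)|\le L^C\Sigma,\qquad|\Cov(\zeta^b)|\le L^C\Sigma' .
\end{equation}
With probability at least $1-N^{-1}$, for all $b$ they differ from
$\tilde\beta^b-\beta^*$ and $\hat\beta^b-\beta^*$ by at most $N^{-14}$ in every
coordinate, and their coordinates are at most $L^C\delta$. The first two claims
now follow from Lemma~\ref{sigma} and Markov's inequality.

For the third, write $P_i(\eta_i^*+u)=\sum_{s\le M}\gamma_{is}u^s$. On
$|u|\le1/(16L)$ this is within $4^{-M}$ of $\ell_i(\eta_i^*+u)$. So
$|\gamma_{is}|\le L^{Cs}$ for $s\ge1$, and $\gamma_{i0}$ and $\gamma_{i1}$ are
within $N^{-20}$ of $\ell_i(\eta_i^*)$ and $\ell_i'(\eta_i^*)$. On the event
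above, replacing $\tilde\beta^b$ and $\hat\beta^b$ by $\beta^*+\xi^b$ and
$\beta^*+\zeta^b$ changes $\hat\ell$ by at most $N^{-10}$. After that
replacement, $\hat\ell$ is obtained from
\[
\sum_i\sum_{s=0}^M\gamma_{is}\Bigl\{\sum_{j\in i}
\Bigl(\zeta_j+\sum_{l\in i,\,l\ne j}\xi_l\Bigr)^s
-(K-1)\Bigl(\sum_{l\in i}\xi_l\Bigr)^s\Bigr\}
\]
in three steps. Expand each power into products of $s$ symbols. In each product,
assign distinct replicates from $1,\dots,M$ to the symbols $\xi$, and distinct
replicates from $M+1,\dots,2M$ to the symbols $\zeta$. Then average over the
assignments.

The term $s=0$ is $\sum_i\gamma_{i0}$. The term $s=1$ is an average of the sums
$\sum_j\zeta_j^b\sum_{i\ni j}\gamma_{i1}$. These are at most $N^{-10}$, because
the score vanishes at $\beta^*$. For $s\ge2$, each pure power $\xi_l^s$ occurs
$K-1$ times in the first sum, and cancels. Every remaining product contains a
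pair $\xi_j\xi_l$ or $\zeta_j\xi_l$ with $j\ne l$, or a pair $\zeta_j\zeta_j$.

Classify these products by the symbol and the factor in each position. Counting
multiplicity, there are at most $2K^{s+1}$ classes of degree $s$. Fix a class
and an assignment, and sum over the rows. The $s$ positions are independent, so
the sum has mean zero, and its variance is a double sum over rows of products of
$s$ covariances. Bound the covariances outside the pair by $L^C/k$, and use
(\ref{cov}) for the pair. Since $\Sigma$ and $\Sigma'$ are nonnegative, the
variance is at most $L^{Cs}k^{-(s-2)}$ times
\[
\tr(A\Sigma A\Sigma),\qquad\tr(A\Sigma A\Sigma')\qquad\text{or}\qquad
\tr(D\Sigma'D\Sigma'),
\]
according to the kind of pair. Bound the last matrix in each trace by
$L^C(\bar d/k)D^{-1}$, and note that $\tr(A\Sigma AD^{-1})=\tr(D\Sigma')$. By
Lemma~\ref{sigma}, all three traces are at most
\[
L^C\,\frac{\bar d}{k}\cdot\frac{\rho p}{k}=\frac{L^C\rho N}{k^2}.
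\]
Averaging over assignments does not increase the bound on the standard
deviation. The terms with $s\ge2$ therefore have total standard deviation at
most
\[
\sum_{s\ge2}L^{Cs}k^{-(s-2)/2}\,\frac{\sqrt{\rho N}}{k}
\le\frac{L^{C'}\sqrt{\rho N}}{k}.
\]
Chebyshev's inequality completes the proof. \qed

\subsection{Proof of Theorem~\ref{upper}}

The sizes of the queries were counted in Section~\ref{implementation}. For $r=0$
the bounds are in Lemma~\ref{polish}, so let $r\ge1$.

\emph{Starting values.} The entries of $F=VX^TWZ$ are at most $L^3$, and the
inverse information for $(\beta,\theta)$ is
\[
\begin{pmatrix}V+FI^{-1}F^T&-FI^{-1}\\-I^{-1}F^T&I^{-1}\end{pmatrix}.
\]
Every term other than $V$ has entries at most $L^C/N$. So the design $[X,Z/L]$,
with $d_j=N$ for the covariates, satisfies (A2) with $L^C$ in place of $L$.
Apply Lemmas~\ref{pilot} and~\ref{sigma} to this design. For a covariate,
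$\Sigma_{jj}\le L^C\bar d/(kN)=L^C/(kp)$. By (\ref{weights}) and Chebyshev's
inequality, with probability at least $1-L^{-3}$,
\begin{equation}\label{start}
\max_i|\eta_i^0-\eta_i^*|\le L^Ck^{-1/2},\qquad
|\theta^0-\theta^*|^2\le\frac{L^C}{kp}\le\frac{L^C}{k}\sqrt{\frac\rho N}.
\end{equation}
The last step uses (\ref{rho}). Condition on a replicate 0 for which
(\ref{start}) holds.

\emph{The profile.} For complex $\theta$ with $|\theta-\theta^*|\le L^{-10}$,
the score equation for $\beta=\beta^*+\xi$ is
\[
\xi_j=\sum_iB_{ji}\bigl\{-w_iz_i^T(\theta-\theta^*)
+R_i\bigl(x_i^T\xi+z_i^T(\theta-\theta^*)\bigr)\bigr\}.
\]
The row sums of $|B|$ are at most $L$, and $|R_i'(u)|\le CL^3|u|$ for
$|u|\le1/(2L)$. So the right side is a contraction on a ball
$\|\xi\|_\infty\le CL^{-7}$. This gives an analytic solution $\beta(\theta)$
with
\begin{equation}\label{path}
\|\beta(\theta)-\beta^*\|_\infty\le CL^3|\theta-\theta^*| .
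\end{equation}
For real $\theta$ it is the maximiser over $\beta$, by concavity. Its working
weights differ from the $w_i$ by at most $CL^{-4}$. If $H'$ and $V'$ are the
corresponding matrices, then
\[
V'D=VD-(VD)\,D^{-1}(H'-H)\,(V'D),
\]
so the row sums of $|V'|D$ are at most $2L$. Thus (A1) and (A2) hold, with $2L$
for $L$, at every $\theta$ used by the algorithm. The condition on $\eta^0_i$ in
Lemma~\ref{polish} follows from (\ref{start}) and (\ref{path}).

\emph{Levels.} Lemma~\ref{polish} at $\theta^0$ bounds
$\hat\beta-\beta(\theta^0)$. By (\ref{start}) and (\ref{path}),
$\|\beta(\theta^0)-\beta^*\|_\infty^2\le L^C/(kp)$. By (\ref{rho}), this
difference also satisfies both bounds for the levels.

\emph{Covariates.} The profile loglikelihood $\ell_P(\theta)$ is analytic on
$|\theta-\theta^*|\le L^{-10}$, where it differs from $\ell_P(\theta^*)$ by at
most $N$. Its gradient at $\theta^*$ is zero and its Hessian is $-I$. Its third
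derivatives are at most $NL^C$ on the ball of half the radius. By
Lemma~\ref{polish}, with probability at least $1-CML^{-3}$,
\[
|\hat\ell(\theta)-\ell_P(\theta)|\le L^C\sqrt{\rho N}/k
\]
at all the $O(M)$ points used.

By (\ref{weights}), the formulas (\ref{differences}) are exact for polynomials
of degree $2M$. The function $\ell_P(\theta^0+tu)$ is analytic for
$|t|\le4M\tau$, so their error for it is at most $NL^C4^{-2M}$. Hence $\hat U$
and $-\hat I$ are within $L^C\sqrt{\rho N}/k$ of the gradient and Hessian of
$\ell_P$ at $\theta^0$. Since $\rho\le KN$, this and (\ref{start}) give the
bound on $\hat I-I$, and $\|\hat I^{-1}\|\le2L/N$. Expanding the gradient about
$\theta^0$ and evaluating it at $\theta^*$ gives
\[
|\hat I(\hat\theta-\theta^*)|=|\hat U-\hat I(\theta^*-\theta^0)|
\le L^C\sqrt{\rho N}/k+NL^C|\theta^0-\theta^*|^2 .
\]
By (\ref{start}) the right side is at most $L^C\sqrt{\rho N}/k$, which gives the
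bound on $\hat\theta$. The failure probabilities add to less than $1/L$. \qed

\subsection{Proof of Proposition~\ref{connected}}

(a) Change the signs of the coefficients of the second factor. Then $H$ becomes
the Laplacian of a weighted bipartite graph. With unit weights its normalised
spectral gap is at least $1-\sigma$. With weights $w_i$, comparison of Rayleigh
quotients shows that the gap is at least $(1-\sigma)/L^2\ge L^{-3}$. Let
$P=\Id-D_w^{-1}H/2$ be the lazy random walk, and let $P^\infty$ be the limit of
its powers. The stationary probabilities are at least $1/(2NL^2)$, so the row
sums of $|P^t-P^\infty|$ are at most
\[
\min\bigl\{2,\ (2NL^2)^{1/2}e^{-t/(2L^3)}\bigr\}.
\]
The matrix $V_0=\frac12\sum_{t\ge0}(P^t-P^\infty)D_w^{-1}$ satisfies $HV_0H=H$,
and the row sums of $|V_0|D$ are at most $L^C$. Restore the signs. Then
$V=VHV_0HV=\Gamma V_0\Gamma^T$. Since $DE$ is symmetric,
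$|V|D\le(\Id+E)|V_0|D(\Id+E)$, and the row sums of $E$ are 2.

(b) Let $G_0$ equal $E$ on pairs of levels from different factors, and zero
elsewhere. Put $G_1=G-G_0$. By the definition of $\sigma$,
$\|G_1\|_D\le K\sigma$. For $\beta\in\mathcal C$ we have $\beta^TDG_0\beta=0$,
so $|X\beta|^2\ge\|\beta\|_D^2/2$. Hence $V$ exists and $\|VD\|_D\le2L$.

Put $t=\lceil1/\epsilon\rceil$, and write
$G^t=G_1^t+\sum_{s<t}G_1^sG_0G^{t-s-1}$. For any vector $u$,
\[
\|G_1^tu\|_\infty\le(K\sigma)^t\|u\|_D,\qquad
\|G_0u\|_\infty\le\sqrt{K/N}\,\|u\|_D,
\]
and the row sums of $|G_1|$ are at most $2K$. It follows that
$\|G^tu\|_\infty\le CN^{-1/2}\|u\|_D$.

Let $G_w=D_w^{-1}A_w$, so that $0\le G_w\le L^2G$. Iterating the identity
$HV=\Gamma^T$ gives
\[
VD=\sum_{s<t}(-G_w)^sD_w^{-1}\Gamma^TD+(-G_w)^tVD .
\]
Since $|D_w^{-1}\Gamma^TD|\le L(\Id+E)$, the sum has absolute row sums at most
$L^C$. If $\|u\|_\infty\le1$, then $\|VDu\|_D\le2L\sqrt{KN}$. Applying the bound
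for $G^t$ to the absolute values of the entries of $VDu$ gives
$\|G_w^tVDu\|_\infty\le L^C$. \qed

\subsection{Proof of Theorem~\ref{lower}}

The first rows of the table will describe a graph too large to remember, and the
later rows will ask a random question about it. This is the pattern of lower
bounds for graph sketches \citep{andoni}. Here the question must also be faint
enough that the subsample does not reveal it in advance.

\emph{The tables.} Take an $s$-regular bipartite graph with $q/2$ vertices on
each side. Double every vertex, and replace each edge by one of the two perfect
matchings between the corresponding pairs. A greedy choice gives a family
$\mathcal G$ of at least $2^{c_1qs}$ of the resulting $s$-regular graphs, any
two of which differ in at least $c_1qs$ edges. Here $c_1>0$ is absolute. Also
fix an $s$-regular bipartite graph $\mathsf g_0$ on the same vertices, whose
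biadjacency matrix has second singular value at most $s/2$. Since
$s\ge C\log q$, Hoeffding's inequality shows that $s$ distinct random cyclic
shifts give one with positive probability \citep[cf.][]{alon}.

Let $\mathsf g$ be uniform on $\mathcal G$. The table has three consecutive
blocks. Block 1 has $m$ rows for each edge of $\mathsf g$. Blocks 2 and 3 have
$m$ and $2m$ rows for each edge of $\mathsf g_0$. Every level has $d=4sm$ rows,
and $m\le\rho\le4m$. Let $X_2$ be the design matrix of block 2. Independently of
$\mathsf g$, draw
\[
u=X_2\mu+\omega,\qquad\mu\sim N(0,\Id/k),\quad\omega\sim N(0,\Id),
\]
with $\mu$ and $\omega$ independent, and put $t=X_2^Tu$. Use
$\ell_i(\eta)=-(y_i-\eta)^2/2$, so that $H=X^TX$. Let $H^+$ be its
pseudoinverse.

In the table without covariates, the response is $u$ on block 2 and zero
elsewhere. Then $\beta^*=\Gamma H^+t$. In the table with a covariate, $z=u$ and
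$y=0$ on block 2, and $z=y=0$ on block 1. On block 3, $z=y=\pm1$, with each sign
on half the rows of each cell. This vector of signs is orthogonal to the factors
and to $u$, so
\begin{equation}\label{theta}
\theta^*=\frac{N/2}{I},\qquad I=N/2+|u|^2-t^TH^+t\ \ge\ N/2 .
\end{equation}

We have $\sigma\le5/8$. The proof of Proposition~\ref{connected}(a), with unit
weights and this gap, bounds the row sums of $|V|D$ by $C\log N$. With
probability $1-o(1)$ we have $\|u\|_\infty\le\log N$ and $|u|^2\le CN$. The
residuals are then at most $C\log^2N$, and (A1)--(A3) hold with $L=\log^3N$.

\emph{Two tables with the same output.} We may assume that the sampling
probability is exactly $k/\bar d$, since a procedure can thin its sample.
Condition on the random numbers, on the positions of the sampled rows, and on the
sampled values in block 2. By Chernoff's bound, with probability $1-o(1)$ at
most $kp$ positions in block 1 are sampled, and each level has at most $k$
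sampled rows in block 2. Assume both.

The \emph{record} of $\mathsf g$ consists of the sampled rows of block 1 and the
contents of the memory at the end of that block. It is now a function of
$\mathsf g$ alone, and it takes at most $q^{2kp}2^{\mathcal B}$ values. If $c$
is small enough, this is at most $|\mathcal G|^{1/2}$. Draw $\mathsf g'$
uniformly from the graphs with the same record as $\mathsf g$. Then $\mathsf g'$
is uniform on $\mathcal G$, and
\[
\Pr(\mathsf g'=\mathsf g)\le|\mathcal G|^{-1/2}=o(1).
\]
The pair is conditionally independent of $u$. The procedure gives the same
output on the tables built from $(\mathsf g,u)$ and $(\mathsf g',u)$.

\emph{Their estimates differ.} Suppose $\mathsf g\neq\mathsf g'$. Use primes for
the second table, and put $\Delta=H^+-H'^+$. The matrices $H$ and $H'$ have the
same range $\mathcal R$, and norm at most $2d$. From $H'-H=H\Delta H'$ we get,
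for the Frobenius norm,
\[
\|\Delta\|_F^2\ge\frac{\|H'-H\|_F^2}{(2d)^4}\ge\frac{c\,mN}{d^4}.
\]

Split $X_2^TX_2=H_{\rm in}+H_{\rm out}$ into the parts from sampled and
unsampled rows. Then $\|H_{\rm in}\|\le2k$, while $X_2^TX_2\succeq(sm/2)\Id$ on
$\mathcal R$. The hypothesis gives $k=o(s)$, so $H_{\rm out}\succeq c\,d\,\Id$
on $\mathcal R$. The conditional covariance of $\mu$ is
$(k\,\Id+H_{\rm in})^{-1}\succeq\Id/(3k)$. Conditionally, $t$ is the sum of a
constant, $H_{\rm out}\mu$, and independent Gaussian noise. So $t$ is Gaussian,
with covariance $\Omega\succeq c(d^2/k)\Id$ on $\mathcal R$. Therefore
\begin{align*}
\E|\Delta t|^2&\ge\tr(\Delta\Omega\Delta)\ge\frac{c\,mN}{kd^2},\\
\Var(t^T\Delta t)&\ge2\tr(\Delta\Omega\Delta\Omega)\ge\frac{c\,mN}{k^2}.
\end{align*}

By the inequality of \citet{carbery}, a nonzero polynomial $Y$ of degree at most
two in a Gaussian vector satisfies
$\Pr\{|Y|\le\lambda(\E Y^2)^{1/2}\}\le C\sqrt\lambda$ for all $\lambda>0$. So
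with probability at least $0.9$,
\[
|\Delta t|^2\ge\frac{c\,mN}{kd^2}\qquad\text{and}\qquad
|t^T\Delta t|\ge\frac{c\sqrt{mN}}{k}.
\]
Without covariates, $\Delta t$ is the orthogonal projection of
$\beta^*-\beta^{*\prime}$ onto $\mathcal R$. Since $dp=2N$, this gives
\[
\frac1p\sum_jd\,(\beta_j^*-\beta_j^{*\prime})^2\ge\frac{cm}{k}.
\]
With the covariate, (\ref{theta}) and $|u|^2\le CN$ give
\[
\sqrt N\,|\theta^*-\theta^{*\prime}|\ge\frac{c\,|t^T\Delta t|}{\sqrt N}
\ge\frac{c\sqrt m}{k}.
\]

In either case, the common output is at least half the distance between the two
targets from one of them. The two tables have the same joint distribution with
the sampled positions and the random numbers. So the procedure makes an error of
the stated size on the first table with probability at least $0.45-o(1)$. The
tables that violate (A1)--(A3) have probability $o(1)$. Some fixed table
satisfying the assumptions therefore has error probability at least $1/3$. If no
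sample is taken, the same proof applies with $k=1$ and $H_{\rm in}=0$. \qed

\begin{thebibliography}{99}

\bibitem[Alon and Roichman(1994)]{alon}
Alon, N. and Roichman, Y. (1994). Random Cayley graphs and expanders.
\emph{Random Structures and Algorithms}, 5:271--284.

\bibitem[Andoni et~al.(2016)]{andoni}
Andoni, A., Chen, J., Krauthgamer, R., Qin, B., Woodruff, D.~P., and Zhang, Q.
(2016). On sketching quadratic forms. In \emph{Innovations in Theoretical
Computer Science}.

\bibitem[Berg\'e et~al.(2026)]{fixest}
Berg\'e, L.~R., Butts, K., and McDermott, G. (2026). fixest: A fast and
feature-rich framework for econometric estimations in R. arXiv:2601.21749.

\bibitem[Carbery and Wright(2001)]{carbery}
Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities
for polynomials over convex bodies in $\mathbb R^n$. \emph{Mathematical Research
Letters}, 8:233--248.

\bibitem[Cook and Stefanski(1994)]{simex}
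Cook, J.~R. and Stefanski, L.~A. (1994). Simulation-extrapolation estimation in
parametric measurement error models. \emph{Journal of the American Statistical
Association}, 89:1314--1328.

\bibitem[Dhaene and Jochmans(2015)]{dhaene}
Dhaene, G. and Jochmans, K. (2015). Split-panel jackknife estimation of
fixed-effect models. \emph{Review of Economic Studies}, 82:991--1030.

\bibitem[Gao and Owen(2016)]{gaoowen}
Gao, K. and Owen, A.~B. (2016). Estimation and inference for very large linear
mixed effects models. arXiv:1610.08088.

\bibitem[Gaure(2013)]{gaure}
Gaure, S. (2013). OLS with multiple high dimensional category variables.
\emph{Computational Statistics and Data Analysis}, 66:8--18.

\bibitem[Ghosh et~al.(2022)]{ghosh}
Ghosh, S., Hastie, T., and Owen, A.~B. (2022). Backfitting for large scale
crossed random effects regressions. \emph{Annals of Statistics}, 50:560--583.

\bibitem[Halmos(1946)]{halmos}
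Halmos, P.~R. (1946). The theory of unbiased estimation. \emph{Annals of
Mathematical Statistics}, 17:34--43.

\bibitem[Huggins et~al.(2017)]{huggins}
Huggins, J.~H., Adams, R.~P., and Broderick, T. (2017). PASS-GLM: polynomial
approximate sufficient statistics for scalable Bayesian GLM inference.
arXiv:1709.09216.

\bibitem[Jambulapati and Sidford(2017)]{js}
Jambulapati, A. and Sidford, A. (2017). Efficient $\tilde O(n/\epsilon)$
spectral sketches for the Laplacian and its pseudoinverse. arXiv:1711.00571.

\bibitem[Jochmans and Weidner(2019)]{jochmans}
Jochmans, K. and Weidner, M. (2019). Fixed-effect regressions on network data.
\emph{Econometrica}, 87:1543--1560.

\bibitem[Lal et~al.(2024)]{lal}
Lal, A., Fischer, A., and Wardrop, M. (2024). Large scale longitudinal
experiments: estimation and inference. arXiv:2410.09952.

\bibitem[Lumley(2018)]{lumley}
Lumley, T. (2018). Fast generalised linear models by database sampling and
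one-step polishing. arXiv:1803.05165.

\bibitem[Rabitz and Ali\c{s}(1999)]{rabitz}
Rabitz, H. and Ali\c{s}, \"O.~F. (1999). General foundations of high-dimensional
model representations. \emph{Journal of Mathematical Chemistry}, 25:197--233.

\bibitem[Schucany et~al.(1971)]{schucany}
Schucany, W.~R., Gray, H.~L., and Owen, D.~B. (1971). On bias reduction in
estimation. \emph{Journal of the American Statistical Association},
66:524--533.

\bibitem[Stammann(2017)]{stammann}
Stammann, A. (2017). Fast and feasible estimation of generalized linear models
with high-dimensional $k$-way fixed effects. arXiv:1707.01815.

\bibitem[Su and Wang(2024)]{suwang}
Su, M. and Wang, R. (2024). Subsampled one-step estimation for fast statistical
inference. arXiv:2407.13446.

\bibitem[Tropp(2012)]{tropp}
Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices.
\emph{Foundations of Computational Mathematics}, 12:389--434.

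\end{thebibliography}

\end{document}
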